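# On the Number of Tests Needed to Recognize a Closed Linear Image of a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many conditions must one check to know whether the linear image of a closed convex cone is closed? We count sign tests on arbitrary continuous functions of the linear map. For a semialgebraic cone in dimension $D$ and maps of rank $m$, a dimension argument shows that $m(D-m)+1$ tests suffice. We show that (1) for the cone of $n\times n$ semidefinite matrices this bound has the right order when $n\le m\le(1-\delta)D$ with $\delta>0$ fixed, so that on the order of $n^4$ tests can be necessary; (2) for this cone it is asymptotically exact when $m/n\to\infty$ and $m/n^2\to0$; and (3) for the product of any nonpolyhedral closed convex cone with $\mathbb R^n_+$, at least $(m-4)(n-m)$ tests are necessary when $5\le m\le n$. The same bounds hold for the number of times that a procedure reading increasingly accurate data must revise its answer.

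*Key words:* closedness; linear image; semidefinite cone; strict complementarity; lower bound; difference hierarchy

## 1. Introduction

Let $K$ be a closed convex cone with dual cone $K^*$, and let $M$ be a linear map with adjoint $M^*$. Pataki [9] found a simple necessary condition for the closedness of $M^*K^*$. It is also sufficient when $K$ is *nice*, in particular when $K$ is the cone $\mathcal S^n_+$ of positive semidefinite matrices. In one of its forms it has just two parts: a condition of Slater type, and the equality of two subspaces.

Both parts, however, refer to a point in the relative interior of $\mathcal R(M)\cap K$ and to the face of $K$ that this point generates. That face can jump under arbitrarily small changes of $M$. Slater's condition needs no such auxiliary object. For $K=\mathcal S^n_+$ it says that one continuous function of the data, $\max_{\|x\|\le1}\lambda_{\min}(Mx)$, is positive. One may hope that closedness itself can be described by a few conditions of this kind. So we ask:

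$$\boxed{(\star)\quad\text{The signs of how many continuous functions of } M \text{ determine whether } M^*K^* \text{ is closed?}}$$

Closedness depends only on the range $\mathcal R(M)$, so we consider injective maps.

**Definition 1.1.** Let $K\subseteq\mathbb R^D$ be a closed convex cone, and $1\le m\le D$. We write $\tau(K,m)$ for the least number of continuous real functions on the set of injective linear maps $M:\mathbb R^m\to\mathbb R^D$ whose signs ($+$, $0$ or $-$) determine whether $M^*K^*$ is closed. We call these functions *tests*. If no finite family suffices, then $\tau(K,m)=\infty$.

We place no limit on the cost of evaluating a test. Any open or closed condition on $M$ counts as a single test, since the distance to a closed set is continuous.

### 1.1. The main results

If $K$ is semialgebraic, a standard argument (Lemma 2.2) gives

$$\tau(K,m)\le m(D-m)+1. \tag{1}$$

Here $m(D-m)$ is the number of parameters needed to specify $\mathcal R(M)$. The proof of (1) does not even use convexity. Our main result says that, over a wide range of $m$, the special structure of the semidefinite cone allows essentially no improvement.

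**Theorem 1.1 (Main Theorem).** *Let $N=n(n+1)/2$.*

(i) *For each $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$ and all $m$ with $n\le m\le(1-\delta)N$,*
$$c\,m(N-m)\le\tau(\mathcal S^n_+,m)\le m(N-m)+1 .$$

(ii) *If $m/n\to\infty$ and $m/n^2\to0$, then*
$$\tau(\mathcal S^n_+,m)=(1+o(1))\,m(N-m).$$

In particular, the largest value of $\tau(\mathcal S^n_+,m)$ over $m$ has order $n^4$, although a chain of faces of $\mathcal S^n_+$ has at most $n+1$ members.

A polyhedral cone needs no tests at all. Our second result shows that a single nonpolyhedral factor, such as a three-dimensional second-order cone, changes this completely.

**Theorem 1.2.** *Let $C$ be a closed convex cone that is not polyhedral, and let $5\le m\le n$. Then*
$$\tau(C\times\mathbb R^n_+,m)\ge(m-4)(n-m).$$
*If $C$ is fixed and semialgebraic, then $\tau(C\times\mathbb R^n_+,m)=(1+o(1))\,m(n-m)$ as $m$ and $n-m$ tend to infinity.*

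These theorems limit the form of closedness criteria. They are not bounds on running time, and they are consistent with the polynomial time certificates of [9, Theorem 4.1].

### 1.2. Literature review

Pataki [10] used the criterion of [9] to characterize badly behaved semidefinite systems. Liu and Pataki [7] characterized closedness for arbitrary closed convex cones through facial reduction sequences, and Pataki and Touzov [11] gave an echelon form for nonclosed images of $\mathcal S^n_+$. These results assert the existence of certificates, which need not depend continuously on $M$.

The set of maps with nonclosed image has also been studied as a whole.

- Borwein and Moors [2, 3] proved that it is small in category and in measure.
- Jiang and Sturmfels [5], whose work is closest to ours, treated $K=\mathcal S^n_+$. They showed that the corresponding subset of the Grassmannian is semialgebraic and need not be closed, and they determined its Zariski closure. Their example [5, Proposition 1], together with the density of maps with closed image, gives an alternating chain of length two in the sense of §2.3. We construct such chains with length of order $n^4$.

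We know of no earlier lower bound for $(\star)$ that grows with the size of the problem.

The general principle that links alternating chains, iterated frontiers and the number of tests is not new. It goes back to Hausdorff's difference hierarchy (see Kechris [6, §22.E]). Hertling [4] developed it for computations with continuous operations, and Ziegler [13] applied related ideas to linear algebra. Our contribution is the construction of the chains.

Section 2 collects the tools. Section 3 proves the Main Theorem, and §4 proves Theorem 1.2. Section 5 gives consequences for strict complementarity, rank criteria and approximate data.

## 2. Preliminaries and notation

### 2.1. Sets and matrices

We write $[k]=\{1,\dots,k\}$. The unit vectors are $e_i$, and $e$ is the vector of all ones. Range and nullspace are denoted by $\mathcal R$ and $\mathcal N$. Linear span, relative interior and closure are denoted by $\operatorname{lin}$, $\operatorname{ri}$ and $\operatorname{cl}$. The *frontier* of a set $S$ is $\operatorname{fr}S=\operatorname{cl}S\setminus S$. The space of symmetric matrices of order $n$ is $\mathcal S^n$, and $\oplus$ denotes a block diagonal sum.

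### 2.2. The closedness criterion

Let $\bar Z\in\mathcal S^n_+$ and $Z\in\mathcal S^n$. We say that

- $Z$ is *tangent* at $\bar Z$ if $w^TZw\ge0$ for all $w\in\mathcal N(\bar Z)$;
- $Z$ is *subordinate* to $\bar Z$ if $\mathcal R(Z)\subseteq\mathcal R(\bar Z)$.

If $F$ is the minimal face containing $\bar Z$, these matrices form the sets called $F^{\triangle*}$ and $\operatorname{lin}F$ in [9]. A *strictly complementary pair* for $M$ consists of positive semidefinite matrices $Z\in\mathcal R(M)$ and $U\in\mathcal N(M^*)$ with $Z+U\succ0$.

**Theorem 2.1 (Pataki [9, Theorem 1.1]).** *Let $\bar Z\in\operatorname{ri}(\mathcal R(M)\cap\mathcal S^n_+)$. Then $M^*\mathcal S^n_+$ is closed if and only if every matrix in $\mathcal R(M)$ that is tangent at $\bar Z$ is subordinate to $\bar Z$. In that case $M$ has a strictly complementary pair.*

For block diagonal matrices, both notions can be checked block by block. Positive semidefinite matrices and subordinate matrices are tangent. We also use three elementary facts.

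**(F1)** If $Z$ is subordinate to $\bar Z$ and $|\varepsilon|$ is small, then $\bar Z+\varepsilon Z$ is positive semidefinite, with the same nullspace as $\bar Z$.

**(F2)** If $\bar Z\in\mathcal R(M)\cap\mathcal S^n_+$ and all members of this cone are subordinate to $\bar Z$, then $\bar Z$ lies in its relative interior. This follows from (F1).

**(F3)** If $Z$ is tangent at $\bar Z$, and $w,w'\in\mathcal N(\bar Z)$ with $w^TZw=0$, then $w^TZw'=0$. This is the Cauchy–Schwarz inequality on $\mathcal N(\bar Z)$.

### 2.3. Alternating chains

**Definition 2.1.** An *alternating chain of length $L$* is a sequence $\mathcal A_0,\dots,\mathcal A_L$ of nonempty sets of injective maps $\mathbb R^m\to\mathbb R^D$ such that for each $i\in[L]$:

- $\mathcal A_i\subseteq\operatorname{cl}\mathcal A_{i-1}$;
- $M^*K^*$ is closed for all $M$ in one of $\mathcal A_{i-1},\mathcal A_i$, and for no $M$ in the other.

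**Lemma 2.1.** *If there is an alternating chain of length $L$, then $\tau(K,m)\ge L$.*

*Proof.* Fix finitely many tests that determine closedness, and pick $M_L\in\mathcal A_L$. Given $M_i$, choose $M_{i-1}\in\mathcal A_{i-1}$ so near to it that every test that is nonzero at $M_i$ keeps its sign. The two sign vectors must differ, so strictly fewer tests vanish at $M_{i-1}$ than at $M_i$. Hence at least $L$ tests vanish at $M_L$. □

**Lemma 2.2.** *If $K\subseteq\mathbb R^D$ is semialgebraic, there are closed subsets $\mathcal Z_0,\dots,\mathcal Z_{m(D-m)}$ of the space of injective maps such that $M^*K^*$ is closed exactly when $M$ lies in an odd number of them. In particular, (1) holds.*

*Proof.* The orthogonal projector $\pi(M)=M(M^*M)^{-1}M^*$ depends continuously on $M$. The set $M^*K^*$ is closed if and only if $\pi(M)K^*$ is.

The orthogonal projectors of rank $m$ form a compact algebraic set of dimension $m(D-m)$. Those under which $K^*$ has a closed image form a subset $S_0$, which is semialgebraic by the Tarski–Seidenberg theorem. Put $S_{i+1}=\operatorname{fr}S_i$. The frontier of a nonempty semialgebraic set has smaller dimension than the set [1, Proposition 2.8.13], so $S_i=\emptyset$ for $i>m(D-m)$.

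The closures of the $S_i$ decrease, and $S_i=(\operatorname{cl}S_i)\setminus S_{i+1}$. Hence a point lies in $S_0$ exactly when it lies in an odd number of these closures. Take $\mathcal Z_i=\pi^{-1}(\operatorname{cl}S_i)$, and use the distances to the nonempty $\mathcal Z_i$ as tests. □

### 2.4. Cells in the semidefinite cone

For $2\le r\le p$ and $0\le j<r$, let $\mathcal C^p(r,j)$ be the set of $Y\in\mathcal S^p_+$ such that

$$\mathcal N(Y)=\operatorname{lin}\{v,e_{r+1},\dots,e_p\}$$

for some $v$ with $v_i>0$ for $j<i\le r$, and $v_i=0$ otherwise. We normalize $v_r=1$ and call $v$ the *null vector* of $Y$. Note that

$$e_1,\dots,e_j\in\mathcal R(Y)\subseteq\operatorname{lin}\{e_1,\dots,e_r\}. \tag{2}$$

We order these *cells* by decreasing $r$, and for equal $r$ by increasing $j$. The arrangement is modelled on the degeneration of Schubert cells.

**Lemma 2.3.** *Each cell is nonempty, and its closure contains the zero matrix and all later cells.*

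*Proof.* The matrices in $\mathcal C^p(r,j)$ with null vector $v$ are exactly those of the form $G^TY_0G$, where $Y_0\succ0$ has order $r-1$ and

$$G=\begin{pmatrix}I_{r-1}&-(v_1,\dots,v_{r-1})^T&0\end{pmatrix}.$$

Letting $Y_0\to0$ gives the zero matrix. If $j+1<r$, letting $v_{j+1}\to0$ gives all of $\mathcal C^p(r,j+1)$. Finally, $\mathcal C^p(r,r-1)$ consists of the matrices $Y_0\oplus0$, so its closure contains $\mathcal C^p(r-1,0)$ when $r\ge3$. □

## 3. Main results on the semidefinite cone

A small example shows the source of the alternation.

**Example 3.1.** Let $Y\in\mathcal C^3(3,j)$ have null vector $v$. Put $E=e_1e_2^T+e_2e_1^T$ and

$$M(x,\xi)=(xY-\xi E)\oplus(\xi).$$

This matrix is tangent at $Y\oplus0$ exactly when $\xi\ge0$ and $\xi v_1v_2\le0$. We apply Theorem 2.1.

- If $j=0$, tangency forces $\xi=0$, and the image is closed.
- If $j=1$, then $v^TEv=0$ and $Ev\ne0$. Semidefiniteness forces $\xi=0$ but tangency does not, so the image is not closed.
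- If $j=2$, every matrix in $\mathcal R(M)$ is subordinate to $M(1,\varepsilon)\succeq0$ for small $\varepsilon>0$. The image is closed again.

We will repeat this along almost all of the roughly $p^2/2$ cells of $\mathcal S^p_+$, and do so for each matrix of a table $Y_1,\dots,Y_T$ in turn. A diagonal entry for each of the $p/2$ variables $\xi$ would increase the order by a constant factor, which is too much for part (ii) of the Main Theorem. So we split these variables into $k^2$ groups that share their nonnegativity constraints. A second, much smaller matrix acts as a clock and selects the group in use.

### 3.1. The maps

Fix positive integers $k,h,T,g$ with $k\ge2$ and $g(g-1)/2\ge T$. Put

$$p=2hk^2,\qquad q=k^2\big\lceil\sqrt{2h}\,\big\rceil .$$

Then $k^2$ divides $q$, and $q^2\ge pk^2$. Fix an injective linear map $H:\mathbb R^T\to\mathcal S^g$ all of whose values have zero diagonal.

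For a positive integer $i$, define $a(i),b(i)\in[k]$ by $i\equiv(a(i)-1)k+b(i)\pmod{k^2}$. Define $2k$ subsets of $[q]$ by

$$Q_a=\{i\in[q]\mid a(i)=a\},\qquad Q_{k+b}=\{i\in[q]\mid b(i)=b\}\qquad(a,b\in[k]).$$

The argument $y$ of our maps consists of the variables

$$x\in\mathbb R^T,\qquad\mu\in\mathbb R,\qquad\omega\in\mathbb R^{2k},\qquad\beta_{ci}\ \ (c\in[2k],\ i\in Q_c),\qquad X^1,\dots,X^h\in\mathbb R^{k\times k}.$$

For $X\in\mathbb R^{k\times k}$, let $\sigma(X)=(Xe,X^Te)\in\mathbb R^{2k}$ list its row and column sums. For $i\in[p/2]$, let

$$E_i=e_{2i-1}e_{2i}^T+e_{2i}e_{2i-1}^T\in\mathcal S^p .$$

A *table* is a sequence of pairs $(Y_s,W_s)\in\mathcal S^p_+\times\mathcal S^{2q}_+$ for $s\in[T]$. Given a table, put $Y(x)=\sum_sx_sY_s$ and $W(x)=\sum_sx_sW_s$. Let $My$ be the block diagonal matrix with the following blocks:

$$\mu I+H(x), \tag{B1}$$

$$H(0,\ x_2\operatorname{tr}Y_1,\ \dots,\ x_T\operatorname{tr}Y_{T-1}); \tag{B2}$$

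for each $c\in[2k]$,

$$\operatorname{Diag}\big(\omega_c,(\beta_{ci})_{i\in Q_c}\big), \tag{B3}$$

$$W(x)-\sum_{i\in Q_c}\beta_{ci}\,e_ie_i^T, \tag{B4}$$

$$W(x)+\sum_{i\in Q_c}\beta_{ci}\,e_{i+1}e_{i+1}^T-\omega_c\,e_{q+1}e_{q+1}^T; \tag{B5}$$

for each $l\in[h]$,

$$\operatorname{Diag}\big(\omega-\sigma(X^l)\big), \tag{B6}$$

$$\operatorname{Diag}\big(\sigma(X^l)\big)+\begin{pmatrix}0&X^l\\(X^l)^T&0\end{pmatrix}; \tag{B7}$$

and finally

$$Y(x)-\sum_{u=1}^{k^2}\sum_{l=1}^hX^l_{a(u),b(u)}\,E_{(u-1)h+l}. \tag{B8}$$

Thus $M$ is a linear map from $\mathbb R^{m_0}$ to $\mathcal S^{n_0}$, where

$$m_0=T+1+2k+2q+p/2,\qquad n_0=p+2g+2k+2q+8kq+4kh. \tag{3}$$

It depends continuously on the table. It is injective, because (B1), (B3) and (B7) determine all the variables.

### 3.2. The chain

A *state* is a triple of integers $(t,r,j)$ with

$$t\in[T],\qquad r\in[p],\qquad0\le j<2h\lfloor r/(2h)\rfloor .$$

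In particular, $r\ge2$ and $j<r$. We order the states by increasing $t$, then by decreasing $r$, then by increasing $j$. For fixed $t$ and $r$, the index $j$ runs from $0$ to an odd number. So the parity of $j$ alternates along the entire list.

To a state we attach the group number $u=\lfloor j/(2h)\rfloor+1\in[k^2]$, which satisfies

$$2h(u-1)\le j<2hu\le r. \tag{4}$$

We also attach the clock position $(r',j')$ defined by

$$(p-r)k^2+u=(2q-r')q+j',\qquad1\le j'\le q<r'\le2q. \tag{5}$$

It exists and is unique, because the left side lies between $1$ and $pk^2\le q^2$.

Let $\mathcal A(t,r,j)$ be the set of maps whose tables satisfy

$$Y_s=0,\ W_s=0\quad(s<t),\qquad Y_t\in\mathcal C^p(r,j),\ W_t\in\mathcal C^{2q}(r',j'),\qquad Y_s\succ0,\ W_s\succ0\quad(s>t).$$

**Lemma 3.1.** *The sets $\mathcal A(t,r,j)$ are nonempty, and each one after the first lies in the closure of its predecessor. Their number is at least $1+Tp^2(1/2-1/k^2)$.*

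*Proof.* Suppose that two consecutive states have the same $t$. The left side of (5) does not decrease, so the cell of $W_t$ stays the same or moves to a later one. The cell of $Y_t$ moves to a later one. Lemma 2.3 gives the inclusion.

When $t$ increases, we use that zero lies in the closure of every cell, and that every cell lies in the closure of the positive definite matrices.

The number of states is at least

$$T\sum_{r=1}^p(r-2h)=T\Big(\frac{p^2}2+\frac p2-\frac{p^2}{k^2}\Big),$$

and $Tp/2\ge1$. □

### 3.3. Closedness along the chain

**Proposition 3.1.** *Let $M\in\mathcal A(t,r,j)$. If $j$ is even, then $M^*\mathcal S^{n_0}_+$ is closed. If $j$ is odd, then it is not closed, and $M$ has no strictly complementary pair.*

*Proof.* Let $v$ and $v'$ be the null vectors of $Y_t$ and $W_t$. With $u$ as in (4), write

$$a=a(u),\qquad b=b(u),\qquad f=e_a+e_{k+b}\in\mathbb R^{2k},\qquad i_l=(u-1)h+l\quad(l\in[h]).$$

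Call $c\in[2k]$ *selected* if $c\in\{a,k+b\}$. By (5) we have $j'\equiv u\pmod{k^2}$, so

$$j'\in Q_c\iff c\text{ is selected}. \tag{6}$$

*Step 1: a semidefinite matrix in $\mathcal R(M)$.* Define $\bar y$ by taking $\bar x=e_t$, taking $\bar\mu$ large, and setting

$$\bar\beta_{ci}=\begin{cases}\varepsilon_1,&i\le j',\\0,&i>j',\end{cases}\qquad\bar\omega=\varepsilon_2f,\qquad\bar X^l=\begin{cases}\varepsilon_3e_ae_b^T,&2i_l\le j,\\0,&2i_l>j.\end{cases}$$

The numbers $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ are chosen sufficiently small, in this order. Then every block of $\bar Z=M\bar y$ is positive semidefinite, as follows.

- (B1) is positive definite, (B2) is zero, and (B3) is diagonal and nonnegative.
- (B4) is positive semidefinite with nullspace $\mathcal N(W_t)$, by (2) and (F1).
- Suppose that $c$ is not selected. By (6), $\bar\beta_{ci}\ne0$ implies $i+1\le j'$. So (B5) is positive semidefinite with nullspace $\mathcal N(W_t)$.
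- Suppose that $c$ is selected. Then (B5) contains the term $\varepsilon_1e_{j'+1}e_{j'+1}^T$, and $v'_{j'+1}>0$. Without its last term, the block is therefore positive semidefinite with range $\operatorname{lin}\{e_1,\dots,e_{r'}\}$. Since $q+1\le r'$, the same holds for the whole block by (F1).
- (B6) is diagonal. It is positive at the two selected positions and zero elsewhere.
- (B7) equals $\varepsilon_3ff^T$ if $2i_l\le j$, and is zero otherwise.
- (B8) is positive semidefinite with nullspace $\mathcal N(Y_t)$, by (2) and (F1).

*Step 2: the tangent matrices.* Suppose that $My$ is tangent at $\bar Z$. We examine the blocks in order.

Block (B2) of $My$ is positive semidefinite with zero diagonal, so it vanishes. Since $\operatorname{tr}Y_s>0$ for $s\ge t$, we get $x_s=0$ for $s>t$. Therefore

$$Y(x)=x_tY_t,\qquad W(x)=x_tW_t. \tag{7}$$

Block (B3) gives $\beta_{ci}\ge0$ for $i>j'$. Evaluating the quadratic form (B4) at $v'$ gives $\sum_i\beta_{ci}(v'_i)^2\le0$. Now $v'_i$ is zero for $i\le j'$ and positive for $j'<i\le q$. Hence

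$$\beta_{ci}=0\quad\text{for }i>j'. \tag{8}$$

Let $c$ be unselected. Block (B3) gives $\omega_c\ge0$. By (6) and (8), the value of (B5) at $v'$ is $-\omega_c(v'_{q+1})^2$. This value must be nonnegative, and $v'_{q+1}>0$. Thus

$$\omega_c=0\quad\text{for unselected }c. \tag{9}$$

Next fix $l\in[h]$. For unselected $c$, the vector $e_c$ lies in the nullspace of both blocks (B6) and (B7) of $\bar Z$. By (9), the first gives $\sigma(X^l)_c\le0$, and the second gives $\sigma(X^l)_c\ge0$. So every row of $X^l$ other than row $a$, and every column other than column $b$, has sum zero.

Applying (F3) to (B7) now gives $X^l_{a'b'}=0$ whenever $a'\ne a$ and $b'\ne b$. The zero row and column sums then give $X^l_{a'b}=X^l_{ab'}=0$. Consequently,

$$X^l=\xi_l\,e_ae_b^T\quad\text{for some }\xi_l\in\mathbb R. \tag{10}$$

Block (B7) of $My$ equals $\xi_lff^T$. If $2i_l>j$, the corresponding block of $\bar Z$ is zero, so $\xi_l\ge0$.

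Finally, evaluating (B8) at $v$ gives

$$\sum_{l=1}^h\xi_l\,v_{2i_l-1}v_{2i_l}\le0 .$$

By (4) we have $2i_l\le r$. So the product $v_{2i_l-1}v_{2i_l}$ is positive if $2i_l>j+1$, and zero otherwise. It follows that

$$\xi_l=0\quad\text{whenever }2i_l>j+1. \tag{11}$$

Compare (7)–(10) with the list in Step 1. Blocks (B1)–(B6) of $My$ are subordinate to those of $\bar Z$. By (2), so are (B7) and (B8), provided that $\xi_l=0$ whenever $2i_l>j$. In view of (11), we have shown:

$$\text{a tangent }My\text{ is subordinate to }\bar Z,\text{ unless }\xi_l\ne0\text{ for an }l\text{ with }2i_l=j+1. \tag{12}$$

*Step 3: even $j$.* The exception in (12) cannot occur, so every tangent matrix in $\mathcal R(M)$ is subordinate to $\bar Z$. This applies in particular to the positive semidefinite ones, so $\bar Z\in\operatorname{ri}(\mathcal R(M)\cap\mathcal S^{n_0}_+)$ by (F2). Theorem 2.1 shows that the image is closed.

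*Step 4: odd $j$.* By (4), there is exactly one $l_0\in[h]$ with $2i_{l_0}=j+1$.

Suppose that $My\succeq0$. Then Step 2 applies, and the quadratic form (B8) vanishes at $v$. Being positive semidefinite, this block must annihilate $v$. Its product with $v$ is $-\xi_{l_0}v_{j+1}e_j$, so $\xi_{l_0}=0$. By (12) and (F2), we again have $\bar Z\in\operatorname{ri}(\mathcal R(M)\cap\mathcal S^{n_0}_+)$.

Now let $Z=My$, where $X^{l_0}=e_ae_b^T$ and all other variables are zero. This matrix has three nonzero blocks.

- Block (B6) for $l_0$ is $-\operatorname{Diag}(f)$, which is subordinate to the corresponding block of $\bar Z$.
- Block (B7) for $l_0$ is $ff^T\succeq0$, and the corresponding block of $\bar Z$ is zero.
- Block (B8) has the quadratic form $w\mapsto-2w_jw_{j+1}$, which vanishes on $\mathcal N(Y_t)$ by (2).

Thus the quadratic form of $Z$ on $\mathcal N(\bar Z)$ is positive semidefinite and nonzero. So $Z$ is tangent but not subordinate, and the image is not closed.

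If $(Z',U)$ were a strictly complementary pair, then $\mathcal R(U)=\mathcal N(Z')\supseteq\mathcal N(\bar Z)$. Since $\langle U,\bar Z\rangle=0$, the reverse inclusion would hold too. Then $\langle U,Z\rangle>0$, which contradicts $U\in\mathcal N(M^*)$. □

### 3.4. Proof of the Main Theorem

The upper bounds follow from (1). Lemma 3.1 and Proposition 3.1 give an alternating chain of maps $\mathbb R^{m_0}\to\mathcal S^{n_0}$, of length at least $Tp^2(1/2-1/k^2)$.

We first transfer this chain to maps $\mathbb R^m\to\mathcal S^n$. Suppose that

$$n':=n-n_0\ge1,\qquad0\le m-m_0\le n'(n'+1)/2. \tag{13}$$

Fix an injective map $M':\mathbb R^{m-m_0}\to\mathcal S^{n'}$, whose range contains the identity if $m>m_0$. The set $M'^*\mathcal S^{n'}_+$ is closed, by Theorem 2.1 if $m>m_0$ and trivially otherwise. Replace each $M$ in the chain by $(y,y')\mapsto My\oplus M'y'$. The new image is $M^*\mathcal S^{n_0}_+\times M'^*\mathcal S^{n'}_+$, so we obtain an alternating chain of the same length.

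It remains to choose the parameters. For a large integer $P$, take

$$k=\lfloor P^{1/6}\rfloor,\qquad h=\lfloor P/(2k^2)\rfloor .$$

Then $P-2k^2<p\le P$ and $q=O(P^{2/3})$, and both $kq$ and $kh$ are $O(P^{5/6})$. By (3), there is an absolute constant $c_0$ such that, for large $P$,

$$n_0\le P+2g+c_0P^{5/6},\qquad m_0\le T+P. \tag{14}$$

Whenever (13) holds, Lemma 2.1 gives

$$\tau(\mathcal S^n_+,m)\ge(1/2-o(1))\,TP^2, \tag{15}$$

where the $o(1)$ term depends only on $P$.

*Part (i).* Take

$$P=g=\lfloor\delta n/8\rfloor,\qquad T=\min\{\lfloor m/2\rfloor,\ g(g-1)/2\}.$$

For large $n$, (14) gives $n_0\le\delta n/2$ and $m_0\le m/2+n/8\le m$. Hence

$$n'(n'+1)/2\ge(1-\delta/2)^2N\ge(1-\delta)N\ge m,$$

so (13) holds. Since $m\le n^2$, the ratios $T/m$ and $P/n$ are bounded below by positive constants that depend only on $\delta$. Now (15) proves (i).

*Part (ii).* Take

$$T=m-n,\qquad g=\lceil\sqrt{2m}\,\rceil+1,\qquad P=\lfloor n-3g-c_0n^{5/6}\rfloor .$$

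The hypotheses give $T=(1-o(1))m$ and $P=(1-o(1))n$. Also $g(g-1)/2\ge m$. By (14) we have $m_0\le m$ and $n'\ge g$, so (13) holds. Then (15) gives

$$\tau(\mathcal S^n_+,m)\ge(1-o(1))\,mn^2/2=(1-o(1))\,m(N-m).\qquad\square$$

## 4. On products with the nonnegative orthant

We use two classical results.

- A closed convex cone all of whose two-dimensional linear images are closed is polyhedral (Mirkil [8]).
- If $K=C\times\mathbb R^n_+$ and $\mathcal R(M)$ meets $(\operatorname{ri}C)\times\mathbb R^n_+$, then $M^*K^*=(M^{-1}K)^*$, which is closed. This follows from Rockafellar [12, Theorems 23.8 and 23.9], applied to indicator functions at the origin.

*Proof of Theorem 1.2.* Since $C^*$ is not polyhedral, there is an injective linear map $B$ on $\mathbb R^2$ such that $B^*C^*$ is not closed. Fix $w\in\operatorname{fr}(B^*C^*)$ and $\bar c\in\operatorname{ri}C$. Put

$$d=m-4,\qquad T=\lfloor(n-m+2)/2\rfloor .$$

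Given vectors $a_s,b_s\in\mathbb R^d_+$ for $s\in[T]$, let $\gamma_s=a_{sd}$ be the last entry of $a_s$, and let $\gamma_0=0$. We define a map $M$ in the $m$ variables $(z,\omega,\mu,x)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^d$. Its component in the space of $C$ is $Bz+\omega\bar c$. Its components in $\mathbb R^n$ are $\omega$, $\mu$, $x$ and

$$\gamma_{s-1}\mu-\langle b_s,x\rangle,\qquad\gamma_{s-1}\mu+\langle a_s,x\rangle-\gamma_s\omega\qquad(s\in[T]), \tag{16}$$

followed by a zero if $d+2+2T<n$. This map is injective.

List the $2Td$ parameters in the order

$$b_{11},a_{11},b_{12},a_{12},\dots,b_{1d},a_{1d},\ b_{21},a_{21},\ \dots,\ b_{Td},a_{Td}.$$

For $0\le\nu<2Td$, let $\mathcal A_\nu$ consist of the maps whose first $\nu$ parameters are zero and whose other parameters are positive. Clearly $\mathcal A_\nu\subseteq\operatorname{cl}\mathcal A_{\nu-1}$ for $\nu\ge1$.

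Let $M\in\mathcal A_\nu$, and write $\nu=2d(t-1)+j$ with $0\le j<2d$. The expressions (16) vanish identically for $s<t$. For $s>t$ they are positive once $\mu$ is large. For $s=t$, their nonnegativity means

$$\langle b_t,x\rangle\le0,\qquad\gamma_t\omega\le\langle a_t,x\rangle, \tag{17}$$

where $\gamma_t>0$.

Suppose that $j=2i-1$ is odd. Then $b_{ti}=0<a_{ti}$. Taking $z=0$, $x=e_i$, $\omega=a_{ti}/\gamma_t$ and $\mu$ large gives a point of $\mathcal R(M)$ in $(\operatorname{ri}C)\times\mathbb R^n_+$. So $M^*K^*$ is closed.

Suppose that $j$ is even. Then $a_t$ and $b_t$ have the same support, so (17) together with $x\ge0$ and $\omega\ge0$ forces $\omega=0$. Thus $Bz\in C$ at every point of $M^{-1}K$, and

$$(w,0,0,0)\in(M^{-1}K)^*=\operatorname{cl}(M^*K^*).$$

But the first component of every vector in $M^*K^*$ lies in $B^*C^*$, and $w$ does not. So $M^*K^*$ is not closed.

We have an alternating chain of length

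$$2Td-1\ge(n-m+1)(m-4)-1\ge(m-4)(n-m),$$

and Lemma 2.1 gives the lower bound. If $C\subseteq\mathbb R^\kappa$ is semialgebraic, then (1) gives the upper bound $m(n+\kappa-m)+1$, and the asymptotic statement follows. □

## 5. Some complexity consequences

### 5.1. Strict complementarity and rank criteria

The existence of a strictly complementary pair is the first half of condition (iii) in [9, Theorem 1.1]. Its counterpart for the nonnegative orthant always holds. For the semidefinite cone, this half alone is subject to our lower bounds.

**Corollary 5.1.** *In the ranges of $m$ and $n$ stated there, the lower bounds of Theorem 1.1 also hold for the number of tests needed to determine whether $M$ has a strictly complementary pair.*

*Proof.* By Theorem 2.1 and Proposition 3.1, this property agrees with closedness along the chain of §3.2. The map $M'$ of §3.4 has such a pair. Passing to diagonal blocks shows that the enlarged map has one if and only if $M$ does. The proof of Lemma 2.1 now applies unchanged. □

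**Remark 5.1.** Jiang and Sturmfels [5, Corollary 1] express Pataki's criterion through four integers: two ranks and two dimensions. These cannot be replaced by the ranks of a few small matrices that depend continuously on $M$. Indeed, the rank of such a matrix with $s$ rows is determined by at most $s$ tests, namely its singular values. So any family of such matrices whose ranks determine closedness has at least $\tau(\mathcal S^n_+,m)$ rows in total.

### 5.2. Approximate data

Suppose that an unknown injective map $M$ is presented by nested open balls of injective maps. The balls contain $M$, and their radii tend to zero. After each ball, a deterministic procedure guesses whether $M^*K^*$ is closed, using only the balls seen so far. Call the procedure *consistent* if its guesses are eventually correct for every $M$ and every presentation of $M$. As before, we do not restrict its computing power.

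**Corollary 5.2.** *Theorems 1.1 and 1.2 remain true if $\tau(K,m)$ is replaced by the least worst-case number of changes of guess of a consistent procedure.*

*Proof.* Take an alternating chain $\mathcal A_0,\dots,\mathcal A_L$. Present balls that shrink to a map in $\mathcal A_L$, until the guess is correct for that map. The last ball contains a map in $\mathcal A_{L-1}$. Continue with balls that shrink to this map until the guess is correct for it, and so on down to $\mathcal A_0$. The result is a valid presentation of a map in $\mathcal A_0$, on which the guess changes at least $L$ times.

For the upper bounds, use the sets $\mathcal Z_i$ of Lemma 2.2. Guess "closed" when the current ball meets an odd number of them. This number never increases, and it eventually equals the number of $\mathcal Z_i$ that contain $M$. So the procedure is consistent, and it changes its guess at most $m(D-m)+1$ times. □

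**Remark 5.2.** We have not determined the order of $\tau(\mathcal S^n_+,m)$ when $m=o(n)$ or $N-m=o(n^2)$. We also do not know whether the leading constant in (1) is attained when $m$ is proportional to $n$ or to $n^2$.
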